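# Median Bias of Bootstrap Selection Probabilities in the Knock-One-Out Method Based on Wald Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the bootstrap estimate $\hat p$ of the probability $p$ that a variable is selected by the Wald-type knock-one-out (KOO) rule $|T|>n^{1/4}$. At a fixed parameter value, $p$ is exponentially close to 0 or 1, and we ask on which side of $p$ the estimate falls. The number of variables is fixed, whole observations are resampled, and the number of resamples is infinite. We first treat normal linear regression with sub-Gaussian covariates, and logistic, Poisson and finite-horizon Cox regression with bounded covariates. For a zero coefficient, $\Pr(\hat p\le p)\to\Phi(2|\tau|)-1/2<1/2$, where $\tau$ is a skewness constant. For sufficiently small fixed non-zero coefficients, $\hat p$ is asymptotically median unbiased. We then treat coefficients of every size in the normal linear model, when the other covariates apart from the intercept have a joint density. Here the answer is governed by modal regression in the model with the variable knocked out. For a balanced randomized treatment coded $\pm1$, with coefficient $\beta$ and error variance $\sigma^2$, the estimate is asymptotically median unbiased if and only if $0<|\beta|\le\sigma$.

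*AMS 2000 Subject Classification:* primary 62F40; secondary 60F10, 62J12

*Key Words and Phrases:* Bootstrap method, KOO method, Large deviations, Median unbiasedness, Modal regression, Selection probability.

## 1. Introduction

In this paper, we consider how the bootstrap misjudges the chance that a consistent variable selection method goes wrong. The KOO method examines each explanatory variable separately within the full model (see Bai et al., 2024). Sakurai, Fujikoshi and Yamada (preprint) gave a version for generalized linear models and Cox models, which retains a variable when its Wald statistic exceeds $n^{1/4}$ in absolute value. They estimate the selection probability $p$ by its bootstrap counterpart $\hat p$, and their Theorem 4.1 asserts that $\Pr(\hat p\le p)\to1/2$.

Their argument compares normal approximations to $p$ and $\hat p$, and assumes that the additive errors may be ignored. This is justified when $p$ stays away from 0 and 1. At a fixed parameter value, however, two exponentially small probabilities have to be compared. We find that the outcome depends on the number of most likely ways for the selection to fail. If there is only one, $\hat p$ is asymptotically median unbiased. If several compete, the bootstrap follows whichever the sample happens to favor, and it overstates the error probability more often than not.

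Our results, for a fixed number of variables and under the conditions of Section 2, are as follows.

- **Zero coefficients.** At the threshold $n^{1/4}$, median unbiasedness always fails, and we find the exact limit. When the skewness constant $\tau$ is non-zero, $n^{1/4}$ is precisely the critical order of the threshold.
- **Small non-zero coefficients.** Median unbiasedness holds in all four models.
- **Coefficients of any size.** In the normal linear model with continuous remaining covariates and non-degenerate modes, we give a necessary and sufficient condition. For a balanced binary treatment there is a phase transition at $|\beta|=\sigma$.

Relative errors of bootstrap tail probabilities were studied by Hall (1990), Jing et al. (1994), Robinson and Skovgaard (1998) and Field et al. (2008). These works show that a suitably centered bootstrap has vanishing relative error in zones reaching at most about $n^{1/3}$ standard deviations. Selection probabilities are not centered, and missing a fixed coefficient is a deviation of order $n^{1/2}$. The moderate and large deviation principles of Ermakov (2012) and Trashorras and Wintenberger (2014) reach further. At $r$ standard deviations, however, they leave an error $o(r^2)$ in the logarithm, while the effect we need has order $r$. Our Theorem 5.1 reduces the error to $o_p(r)$ for all $r\to\infty$ up to a small multiple of $n^{1/2}$. It covers the Cox model and needs no non-lattice condition.

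Several of the ideas we use have precedents. Fluctuations of empirical rate functions of sample means were studied by Feuerverger (1989) and Rohwer et al. (2015). Ties in an optimization problem produce extremes of Gaussian variables (Shapiro, 1991), and non-differentiability obstructs median unbiased estimation (Hirano and Porter, 2012). The probit scale is standard for bootstrap probabilities (Efron and Tibshirani, 1998), and the excess of false selections in bootstrap samples is discussed by Janitza et al. (2014). To our knowledge, the limits in Sections 3 and 4 and the connection with modal regression are new.

The paper is organized as follows. Section 2 fixes the notation, and Section 3 states the main results. Section 4 applies them to specific designs. Section 5 gives the underlying theorem for general smooth statistics, and Section 6 contains concluding remarks. Proofs are collected in the Appendix.

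## 2. Notations and Preliminaries

The observations $\xi_1,\dots,\xi_n$ are i.i.d. with distribution $P=P_{\boldsymbol\beta}$. Each consists of a response and a $k\times1$ covariate vector $\boldsymbol x$, where $k$ is fixed. We consider three classes of models.

- **M1** Normal linear regression with error variance $\sigma^2$, where $\mathrm E\exp(\eta|\boldsymbol x|^2)<\infty$ for some $\eta>0$.
- **M2** Logistic or Poisson regression with bounded $\boldsymbol x$.
- **M3** Cox regression with bounded $\boldsymbol x$, a continuous baseline hazard and conditionally independent censoring. Follow-up ends at a fixed time $y_0$, which is reached with positive probability. Ties are handled by Breslow's partial likelihood.

The information matrix per observation is assumed positive definite, and $\sigma_j^2$ is the $j$-th diagonal element of its inverse. When $\boldsymbol\beta$ varies, the other components of the model stay fixed.

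The Wald statistic $T_j$ is the usual $t$ statistic in M1, and uses the observed information in M2 and M3. We put $T_j=0$ when it is undefined. The threshold $d=d_n$ always satisfies
$$d\to\infty,\qquad d=o(\sqrt n).$$

Let $P_n$ be the empirical distribution, $Qg=\int g\,dQ$, and $\mathbb G_n=\sqrt n(P_n-P)$. The superscript $\#$ refers to a sample of size $n$ from $P_n$, given the data. For a fixed index $j$, put
$$p=\Pr(|T_j|>d),\qquad \hat p=\Pr{}^{\#}(|T_j^\#|>d),\qquad D_n=\Phi^{-1}(\hat p)-\Phi^{-1}(p),$$
where $\Phi$ is the standard normal distribution function. We call $\hat p$ *median unbiased* if both $\Pr(\hat p\le p)$ and $\Pr(\hat p\ge p)$ tend to $1/2$.

Thus $\hat p$ corresponds to infinitely many resamples. With polynomially many, fixed $\boldsymbol\beta$ and $d=n^{1/4}$, the bounds in Appendix A3 show that the observed proportion is exactly 0 or 1 with probability tending to one.

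## 3. Main Results

### 3.1. Zero and Small Coefficients

Fix $\boldsymbol\beta^0$ with $\beta_j^0=0$, and let $\tau=\tau_j$ be the constant (5.1) for $T_j$ at $\boldsymbol\beta^0$. In particular,
$$\tau=0\ \text{ in M1},\qquad \tau=\tfrac16\,\mathrm E\psi^3\ \text{ in M2},\tag{3.1}$$
where $\psi$ is the efficient score for $\beta_j$, scaled to have variance one. Let $Z\sim N(0,1)$.

**Theorem 3.1.** *Assume M1, M2 or M3.*

(i) *Suppose that $\boldsymbol\beta=\boldsymbol\beta_n\to\boldsymbol\beta^0$, $\sqrt n\beta_{nj}/\sigma_j\to w_0$ and $d^2/\sqrt n\to c_0$, with finite limits. Put $w=w_0+c_0\tau$. Then*
$$D_n\xrightarrow{d}|w+Z|-|w|,\qquad \Pr(\hat p\le p)\to\Phi(2|w|)-\tfrac12 .$$

(ii) *If $\boldsymbol\beta=\boldsymbol\beta^0$, $\tau\ne0$ and $d/n^{1/4}\to\infty$, then $D_n\xrightarrow{d}Z$.*

(iii) *There is a neighborhood $U$ of $\boldsymbol\beta^0$ such that $\hat p$ is median unbiased whenever $\boldsymbol\beta_n\in U$, $\sqrt n|\beta_{nj}|\to\infty$ and $d=O(n^{1/4})$.*

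For a zero coefficient with $\tau\neq0$, we therefore have
$$\lim_{n\to\infty}\Pr(\hat p\le p)=\begin{cases}0,& d=o(n^{1/4}),\\ \Phi(2|\tau|)-1/2,& d=n^{1/4},\\ 1/2,& d/n^{1/4}\to\infty.\end{cases}$$
The two competing errors are $T_j>d$ and $T_j<-d$. At the threshold $n^{1/4}$, skewness and sampling noise have comparable effects on their balance.

The result extends to the whole selected model $\hat{\boldsymbol j}=\{j:|T_j|>n^{1/4}\}$. Let $\boldsymbol j_*$ be the true model, and put $e=\Pr(\hat{\boldsymbol j}\ne\boldsymbol j_*)$ and $\hat e=\Pr^\#(\hat{\boldsymbol j}^\#\ne\hat{\boldsymbol j})$.

**Corollary 3.2.** *Assume M1, M2 or M3, with $\boldsymbol\beta$ fixed and at least one zero coefficient. Let $(Z_j)$ be the joint normal limit of $(T_j)_{j\notin\boldsymbol j_*}$. With maxima taken over $j\notin\boldsymbol j_*$,*
$$\log e=-\tfrac12\sqrt n+n^{1/4}\{\max|\tau_j|+o(1)\},$$
$$n^{-1/4}\log(\hat e/e)\xrightarrow{d}\max|Z_j+\tau_j|-\max|\tau_j| .$$

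### 3.2. Coefficients of Any Size in the Linear Model

Consider M1 with $\boldsymbol\beta$ fixed. Write $x=x_j$, let $\boldsymbol z$ collect the other covariates, and put $b=|\beta_j|/\sigma$. We assume:

- **A** $\Pr(\boldsymbol c'\boldsymbol z=0)=0$ for every $\boldsymbol c\ne\boldsymbol 0$.

This holds if the components of $\boldsymbol z$ other than the intercept have a joint density. The variable $x$ may be discrete. For $b>0$, define
$$M(\gamma)=\mathrm E\exp\{-\tfrac12b^2(x-\gamma'\boldsymbol z)^2\},\qquad M_*=\max_\gamma M(\gamma),\qquad \Gamma=\{\gamma:M(\gamma)=M_*\}.$$
Under A, $M(\gamma)\to0$ as $|\gamma|\to\infty$, so $\Gamma$ is non-empty and compact. Also $M_*<1$.

If $\boldsymbol\alpha$ is the coefficient vector of $\boldsymbol z$, then $M(\gamma)$ is proportional to the density at zero of $y-(\boldsymbol\alpha+\beta_j\gamma)'\boldsymbol z$. Hence $\Gamma$ indexes the modal linear regressions (see Yao and Li, 2014) of the model without $x$. When $\boldsymbol z=1$, it indexes the highest modes of the density of $y$.

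For $\gamma\in\Gamma$, put
$$v(\gamma)=M_*^{-1}\,\mathrm E\big[(x-\gamma'\boldsymbol z)^2\exp\{-\tfrac12b^2(x-\gamma'\boldsymbol z)^2\}\big].$$
Let $W$ be the centered Gaussian process on $\Gamma$ with
$$\mathrm{Cov}\{W(\gamma),W(\tilde\gamma)\}=M_*^{-2}\,\mathrm E\exp\big[-\tfrac12b^2\{(\gamma-\tilde\gamma)'\boldsymbol z\}^2\big]-1.\tag{3.2}$$

**Theorem 3.3.** *Assume M1, A and $b>0$.*

(i) *We have*
$$\Pr\big(\max_\Gamma W<0\big)\le\liminf\Pr(\hat p\ge p)\le\limsup\Pr(\hat p\ge p)\le\tfrac12 .$$

(ii) *If $\Gamma$ is a single point, then $\hat p$ is median unbiased, and*
$$D_n\xrightarrow{d}N\Big(0,\ \frac{M_*^{-2}-1}{-2\log M_*}\Big).$$

(iii) *Let $d=n^{1/4}$, and suppose that the Hessian of $M$ is negative definite on $\Gamma$. Then $\hat p$ is median unbiased if and only if $v$ has a unique maximizer on $\Gamma$. Otherwise $\limsup\Pr(\hat p\ge p)<1/2$.*

## 4. Application to Specific Designs

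Throughout this section, $d=n^{1/4}$.

### 4.1. Randomized Binary Treatment

**Theorem 4.1.** *Assume M1 and A, with the intercept included in $\boldsymbol z$. Let $x=\pm1$ with equal probabilities, independently of $\boldsymbol z$. Then*
$$\lim_{n\to\infty}\Pr(\hat p\ge p)=\begin{cases}1,&b=0,\\ 1/2,&0<b\le1,\\ \dfrac14+\dfrac{\arcsin\rho}{2\pi}<\dfrac12,&b>1.\end{cases}$$
*Here $m$ is the positive solution of $m=\tanh(b^2m)$, and*
$$\rho=\frac{e^{-2b^2m^2}-M_*^2}{1-M_*^2},\qquad M_*^2=\frac{e^{-b^2(1+m^2)}}{1-m^2}.$$

The formula gives the following values.

| $b$ | $0$ | $(0,1]$ | $1.1$ | $1.25$ | $1.5$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\lim\Pr(\hat p\ge p)$ | 1 | 0.5 | 0.255 | 0.208 | 0.197 | 0.196 |

The equation for $m$ is that of the Curie–Weiss model (Ellis, 1985). For $b\le1$, the most likely way to miss the treatment is for two groups of equal size to have nearly equal means. For $b>1$, it involves groups of unequal size, and either group can be the larger one.

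### 4.2. Symmetric and Log-Concave Covariates

The next result covers the uniform covariates used by Sakurai et al. in their linear regression experiments.

**Corollary 4.2.** *Assume M1, A and $b>0$.*

(i) *If $\boldsymbol z$ includes the intercept, and $x$ is independent of $\boldsymbol z$ with a log-concave density, then $\hat p$ is median unbiased.*

(ii) *If $x=1$ is the intercept and $-\boldsymbol z$ has the same law as $\boldsymbol z$, then $\hat p$ is median unbiased if and only if $b\le1$.*

Now let $\beta_j=0$ in any of M1–M3, and suppose that changing the sign of $x_j$ preserves $P$. This change reverses the signs of $T_j$ and $\tau$. Hence $\tau=0$, and $\hat p>p$ with probability tending to one.

### 4.3. Unbalanced Poisson Regression

Consider Poisson regression on an intercept and an irrelevant dummy variable with $\Pr(x=1)=\pi_1$. By (3.1),
$$6\tau=(1-2\pi_1)\{\pi_1(1-\pi_1)\,\mathrm Ey\}^{-1/2}.$$
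For $\pi_1=0.1$ and $\mathrm Ey=1$, Theorem 3.1 gives $\Pr(\hat p\le p)\to\Phi(8/9)-1/2\approx0.313$.

## 5. Extension to General Smooth Statistics

Theorem 3.1 follows from a result for general statistics $h(P_n)$. Let $F\ge1$ be measurable, and let $\mathcal M$ be the space of signed measures with $\int F\,d|\mu|<\infty$. Let $\|\cdot\|$ be a seminorm on $\mathcal M$ with $\|\mu\|\le\int F\,d|\mu|$. The statistics and seminorms below are assumed measurable in the observations. Both $P$ and $h$ may depend on $n$, but the constants $C,\eta>0$ may not.

- **C1** $Pe^{\eta F}\le C$.
- **C2** There is $\epsilon_n=o(n^{-1/4})$ such that, for every distribution $Q$ with empirical distribution $Q_n$ and every $g$ with $Q(g^2F^2)<\infty$,
$$\mathrm E\|g\cdot(Q_n-Q)\|\le\epsilon_n\{Q(g^2F^2)\}^{1/2}.$$
- **C3** On $\{Q\in\mathcal M:\|Q-P\|<\eta\}$, the functional $h$ has three continuous Fréchet derivatives bounded by $C$, and $Dh(Q)\mu=\mu\dot h_Q$ for a measurable function $\dot h_Q$.
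- **C4** The influence function $\psi=\dot h_P-P\dot h_P$ satisfies $P\psi^2=1$.

Nothing is assumed about $h$ outside the ball in C3. Define
$$\tau=\tfrac16P\psi^3+\tfrac12D^2h(P)[\psi P,\psi P].\tag{5.1}$$

**Theorem 5.1.** *Assume C1–C4. There is $u_0>0$, depending only on $C$ and $\eta$, with the following property. For $u=s-h(P)\in[-u_0,u_0]$, there are distributions $Q_s=f_sP$ with $h(Q_s)=s$ such that*
$$R(s)=\mathrm{sgn}(u)(2Q_s\log f_s)^{1/2},\qquad \zeta_s=(f_s-1)/R(s),\qquad \zeta_{h(P)}=\psi$$
*satisfy*
$$R(s)=u-\tau u^2+O(|u|^3),\qquad R'(s)=1+O(|u|),\qquad \|\zeta_s-\zeta_{\tilde s}\|_{L^3(P)}=O(|s-\tilde s|).\tag{5.2}$$
*For every sequence $s=s_n$ in this range,*
$$\begin{aligned}\Phi^{-1}[\Pr\{h(P_n)\le s\}]&=\sqrt nR(s)+o(1),\\ \Phi^{-1}[\Pr{}^\#\{h(P_n^\#)\le s\}]&=\sqrt nR(s)-\mathbb G_n\zeta_s+o_p(1).\end{aligned}\tag{5.3}$$
*The same holds with strict inequalities.*

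**Proposition 5.2.** *Assume M1, M2 or M3, and fix any $\boldsymbol\beta^0$ and $j$. Write $T_j=\sqrt n\,h(P_n)$, with $\sqrt{n-k}$ in place of $\sqrt n$ in M1. For a suitable seminorm, C1–C3 hold uniformly for $P=P_{\boldsymbol\beta}$ with $\boldsymbol\beta$ near $\boldsymbol\beta^0$. If $\beta^0_j=0$, then C4 and (3.1) hold at $\boldsymbol\beta^0$.*

## 6. Concluding Remarks

We have shown that the median bias of a bootstrap selection probability arises from competition between different ways of making the same error. Our proofs also give two remedies near $\beta_j=0$. By (5.3), the bootstrap estimates of the signed probabilities $\Pr(T_j>d)$ and $\Pr(T_j<-d)$ are each median unbiased. By (A.5) below, the interval with endpoints $\Phi\{\Phi^{-1}(\hat p)\pm\Phi^{-1}(1-\alpha/2)\}$ has asymptotic coverage at least $1-\alpha$ for $p$, along every sequence $\boldsymbol\beta_n\to\boldsymbol\beta^0$ with $\beta_j^0=0$.

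We have not treated a growing number of variables, or large coefficients in the logistic, Poisson and Cox models. We also give no rates of convergence, and we expect the limits in Section 4.1 to be approached slowly when $b$ is large.

## Appendix: Proofs

Below, $C$ and $c$ denote positive constants that may change from line to line.

### A1 Proof of Theorem 5.1

We tilt $P$ to a dominating point (Ney, 1983) along a least favorable family (DiCiccio and Romano, 1990), and then apply the same non-random tilt to $P_n$.

**The tilted family.** Let $\mathbb B$ be the Banach space of measurable functions with norm $\sup|g|/F$, and put $P^g=e^gP/Pe^g$. By C1, on a small ball of $\mathbb B$, the maps from $g$ to $P^g\in\mathcal M$ and to its density in $L^3(P)$ are smooth with bounded derivatives. We have $\dot h_Q(\xi)=Dh(Q)\delta_\xi$ and $\|\delta_\xi\|\le F(\xi)$. Thus $Q\mapsto\dot h_Q\in\mathbb B$ is bounded and has two bounded continuous derivatives.

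It follows that $g\mapsto\lambda\dot h_{P^g}$ is a contraction of the ball for $|\lambda|\le\lambda_0$, and that its fixed point $g_\lambda$ has two bounded derivatives in $\lambda$. Write
$$Q=P^{g_\lambda}=fP,\qquad s=h(Q),\qquad \psi_Q=\dot h_Q-Q\dot h_Q,\qquad K=Q\log f.$$
Then
$$f=\exp(\lambda\psi_Q+K).\tag{A.1}$$
We take $\lambda_0$ so small that $f\le Ce^{\eta F/8}$, $\|Q-P\|<\eta/2$ and $|Q\psi_Q^2-1|\le1/4$.

Put $\chi(\xi)=D^2h(P)[\psi P,\delta_\xi]$. The fixed point equation gives $g_\lambda=\lambda\dot h_P+\lambda^2\chi+O(|\lambda|^3)$, and hence
$$f=1+\lambda\psi+\lambda^2\{\tfrac12(\psi^2-1)+\chi-P\chi\}+O(|\lambda|^3)\quad\text{in }L^3(P).$$
Since $P(\psi\chi)=D^2h(P)[\psi P,\psi P]$, Taylor's formula yields $u=\lambda+3\tau\lambda^2+O(|\lambda|^3)$. Also $ds/d\lambda=1+O(|\lambda|)$, so $s$ can be used as the parameter.

By (A.1), $dK/d\lambda=\lambda\,Dh(Q)(dQ/d\lambda)=\lambda\,ds/d\lambda$. Therefore
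$$dK/ds=\lambda=u-3\tau u^2+O(|u|^3),$$
which gives the first two parts of (5.2). The third follows because
$$\frac{f-1}{\lambda}=\int_0^1\frac{df}{d\lambda}(v\lambda)\,dv,\qquad \frac{2K}{\lambda^2}=2\int_0^1v\,\frac{ds}{d\lambda}(v\lambda)\,dv$$
are Lipschitz in $\lambda$, and the latter is close to 1.

**Concentration.** Put $\omega(v)=\min(v,v^2)$. Let $L$ be the empirical distribution of $n$ draws from a distribution $\tilde Q$ with $\tilde Qe^{\eta F/4}\le C$. As in Yurinskii (1976), the martingale differences of $n\|L-\tilde Q\|$ are bounded in absolute value by $F(\xi_i)+\tilde QF$. Their conditional moment generating functions are therefore at most $e^{C\theta^2}$ for $|\theta|\le\eta/8$. Chernoff's bound and C2 give
$$\Pr(\|L-\tilde Q\|\ge C\epsilon_n+v)\le e^{-cn\omega(v)},\qquad v>0.\tag{A.2}$$

**Reduction.** By passing to subsequences, we may assume that $\sqrt n\lambda$ is bounded or tends to $\pm\infty$. By C2 and C3,
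$$\sqrt n\{h(P_n)-h(P)\}=\mathbb G_n\psi+o_p(1),$$
$$\sqrt n\{h(P_n^\#)-h(P)\}=\mathbb G_n\psi+\sqrt n(P_n^\#-P_n)\psi+o_p(1).$$
In the bounded case, (5.3) follows from these and the Berry–Esseen theorem. Replacing $h$ by $-h$ interchanges the other two cases. We therefore assume $\sqrt n\lambda\to\infty$.

**Change of measure.** Put $\hat Q=fP_n/P_nf$. By (A.1), the probabilities $q=\Pr\{h(P_n)>s\}$ and $\hat q=\Pr^\#\{h(P_n^\#)>s\}$ satisfy
$$q=e^{-nK}H(Q),\qquad \hat q=e^{-nK}(P_nf)^nH(\hat Q),\tag{A.3}$$
where
$$H(\tilde Q)=\mathrm E_{\tilde Q}\big[e^{-n\lambda L\psi_Q}\,1\{h(L)>s\}\big].$$
We claim that
$$\log H(\tilde Q)=o_p(\sqrt n\lambda)\qquad\text{for }\tilde Q\in\{Q,\hat Q\}.\tag{A.4}$$
By Chebyshev's inequality, both choices satisfy the moment condition for (A.2) with probability tending to one. By C2 with $g=f$, we also have $\|\tilde Q-Q\|=o_p(n^{-1/4})$.

For the upper bound, suppose that $h(L)\ge s$. If $\|L-Q\|<\eta/2$, Taylor's formula gives $-L\psi_Q\le C\|L-Q\|^2$. In all cases $|L\psi_Q|\le C\|L-Q\|$. Hence $-L\psi_Q\le C\omega(\|L-Q\|)$. We now use (A.2) and the inequality $\omega(v+\tilde v)\le4\omega(v)+4\omega(\tilde v)$. For sufficiently small $\lambda_0$, they give
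$$H(\tilde Q)\le2\exp\{Cn\lambda(\epsilon_n+\|\tilde Q-Q\|)^2\}=\exp\{o_p(\sqrt n\lambda)\}.$$

For the lower bound, fix $\delta>0$. Under $\tilde Q$, the normalized sum $\sqrt nL\psi_Q$ has mean $\sqrt n\tilde Q\psi_Q=O_p(1)$. With probability tending to one, its variance lies in $[1/2,2]$ and its summands have bounded third moments. By the Berry–Esseen theorem, the probability of $\{\delta\le\sqrt nL\psi_Q\le2\delta\}$ is bounded away from zero in probability. Since $\sqrt n\|L-Q\|^2\to0$ in probability, this event implies $h(L)>s$ outside a set of probability $o_p(1)$. Thus
$$\log H(\tilde Q)\ge-2\delta\sqrt n\lambda-O_p(1).$$
As $\delta$ is arbitrary, (A.4) follows. Both bounds also apply to $\{h(L)\ge s\}$.

**Conclusion.** Put $r_n=\sqrt nR(s)$, which has the order of $\sqrt n\lambda$. We have $n\log P_nf=r_n\mathbb G_n\zeta_s+O_p(1)$. By (A.3) and (A.4),
$$-2\log q=r_n^2+o(r_n),\qquad -2\log\hat q=r_n^2-2r_n\mathbb G_n\zeta_s+o_p(r_n).$$
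Since $\Phi^{-1}(1-q)=(-2\log q)^{1/2}+o(1)$ as $q\to0$, we obtain (5.3). ∎

### A2 Proof of Proposition 5.2

**Model M1.** Let $Y$ be the vector of products of pairs of components of $(\boldsymbol x,y)$. Take $\|\mu\|=|\mu Y|$ and $F=1+|Y|$. Near $P_{\boldsymbol\beta^0}$, the functional $h(Q)$ is a smooth function of $QY$. Thus C1–C3 hold with $\epsilon_n=n^{-1/2}$.

For M2 and M3, let $\ell_Q(\boldsymbol\beta)$ be the log-likelihood or log partial likelihood per observation, with $Q$ in place of $P_n$. To check C3, it suffices to show that $(Q,\boldsymbol\beta)\mapsto\ell_Q(\boldsymbol\beta)$ is $C^5$ near $(P_{\boldsymbol\beta^0},\boldsymbol\beta^0)$. Indeed, the implicit function theorem then makes the root of the score, and the Hessian at that root, $C^3$ functions of $Q$. For empirical distributions the root is the maximizer, by concavity. The chain rule and Fubini's theorem express $Dh(Q)\mu$ as an integral against $\mu$.

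**Model M2.** Let $\mathbb H$ be a Sobolev Hilbert space on a ball around $\boldsymbol\beta^0$ that embeds in $C^6$. Omit the terms of the log-likelihood that are free of $\boldsymbol\beta$, and take $\|\mu\|=\|\ell_\mu\|_{\mathbb H}$ and $F=C(1+y)$. Evaluation is $C^5$ jointly in the function and the point. Condition C1 is clear, and C2 holds with $\epsilon_n=n^{-1/2}$ because $\mathbb H$ is a Hilbert space.

**Model M3.** We use variation norms, following Dudley (1992). Let $y$ be the observed time and $\Delta$ the event indicator. For a signed measure $\nu$ on $[0,y_0]$, put
$$|\nu|_*=\sup\Big(\sum_l|\nu(J_l)|^{3/2}\Big)^{2/3},$$
where the supremum is over finite families of disjoint intervals. It can be restricted to countably many families, so no measurability problem arises. Write $\mu_g(J)=\mu(g1\{y\in J\})$, and define
$$\|\mu\|=|\mu(\Delta\boldsymbol x)|+|\mu_\Delta|_*+\sum_\alpha\frac{(1+|\boldsymbol\beta^0|)^{|\alpha|}}{\alpha!}\,|\mu_{\boldsymbol x^\alpha}|_*,$$
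where $\alpha$ runs over multi-indices. We may take $F$ constant. Now
$$\ell_Q(\boldsymbol\beta)=\boldsymbol\beta'Q(\Delta\boldsymbol x)-\int\log S_Q(\boldsymbol\beta,\cdot)\,dQ_\Delta,\qquad S_Q(\boldsymbol\beta,v)=\sum_\alpha\frac{\boldsymbol\beta^\alpha}{\alpha!}\,Q_{\boldsymbol x^\alpha}([v,y_0]).$$

The map $(Q,\boldsymbol\beta)\mapsto S_Q(\boldsymbol\beta,\cdot)$ is smooth into the Banach algebra $\mathcal W$ of left-continuous functions of bounded $3/2$-variation. Its value at $(P_{\boldsymbol\beta^0},\boldsymbol\beta^0)$ is bounded away from zero, so the logarithm is given locally by a power series in $\mathcal W$. The Love–Young inequality (Young, 1936) gives $|\int g\,d\nu|\le C\|g\|_{\mathcal W}|\nu|_*$, since $2/3+2/3>1$. Hence $\ell$ is smooth.

For C2, it is enough to prove
$$\mathrm E|(Q_n-Q)_g|_*\le Cn^{-1/3}(Qg^2)^{1/2};$$
see Qian (1998) for the unweighted rate. Write $y$ as a non-decreasing function of a uniform variable on an extended probability space. This reduces the problem to the case where $y$ is uniform on $[0,1]$. Put $\nu=(Q_n-Q)_g$, let $\mathcal D_l$ be the dyadic partition of mesh $2^{-l}$, and choose $N$ with $n\le2^N<2n$.

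Every interval consists of at most two cells from each $\mathcal D_l$ with $l\le N$, and at most two pieces of cells of $\mathcal D_N$. The inequalities of Minkowski and Hölder give
$$|\nu|_*\le2\sum_{l\le N}2^{l/6}\Big\{\sum_{J\in\mathcal D_l}\nu(J)^2\Big\}^{1/2}+2\cdot2^{N/6}\Big\{\sum_{J\in\mathcal D_N}(Q_n+Q)_{|g|}(J)^2\Big\}^{1/2}.$$
Each sum in braces has expectation at most $CQg^2/n$. For the last one, we use $Q_{|g|}(J)^2\le2^{-N}Q_{g^2}(J)$. The required bound follows.

**Uniformity.** As $\boldsymbol\beta\to\boldsymbol\beta^0$, $P_{\boldsymbol\beta}\to P_{\boldsymbol\beta^0}$ in total variation, and C1 holds uniformly. The convergence therefore also holds with any power of $F$ as a weight. Thus C3 holds uniformly near $\boldsymbol\beta^0$, and $P\psi^2$ and (5.1) are continuous there.

**The constant $\tau$.** If $\beta_j^0=0$, then $\psi$ is the influence function of $\hat\beta_j/\sigma_j$. Condition C4 is then the information identity; see Andersen and Gill (1982) for M3.

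In M2, let $\varphi$ be the mean function and $\theta_0=\boldsymbol x'\boldsymbol\beta^0$. Then $\psi=\tilde x\{y-\varphi(\theta_0)\}$, where $\tilde x/\sigma_j$ is the residual of $x_j$ on the other covariates $\boldsymbol z$ under the weight $\varphi'(\theta_0)$. Put $\kappa=P\psi^3=\mathrm E\varphi''(\theta_0)\tilde x^3$. Along the path $(1+v\psi)P$, the fitted linear predictor $\theta_v$ solves
$$\mathrm E\big[\boldsymbol x\{\varphi(\theta_0)+v\varphi'(\theta_0)\tilde x-\varphi(\theta_v)\}\big]=\boldsymbol 0.$$
Differentiating once at $v=0$ gives $\dot\theta=\tilde x$, so $\dot\beta_j=\sigma_j$. Differentiating twice and taking the component along $\tilde x$ gives $\ddot\beta_j=-\kappa\sigma_j$. The inverse variance $\min_\gamma\mathrm E\varphi'(\theta_v)(x_j-\gamma'\boldsymbol z)^2$ equals $\sigma_j^{-2}\{1+\kappa v+O(v^2)\}$. Therefore
$$h((1+v\psi)P)=(v-\tfrac12\kappa v^2)(1+\tfrac12\kappa v)+O(|v|^3)=v+O(|v|^3),$$
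and $\tau=\kappa/6$.

In M1, the fitted coefficient is linear in $v$. Since the errors have zero third moment, the residual variance is $\sigma^2+O(v^2)$ and $P\psi^3=0$. Hence $\tau=0$. ∎

### A3 Proofs of Theorem 3.1 and Corollary 3.2

Divide $h$ by the standard deviation of its influence function under $P_{\boldsymbol\beta}$, so that C4 holds. This factor tends to 1 as $\boldsymbol\beta\to\boldsymbol\beta^0$. Selection then means $|h(P_n)|>t$, where $\sqrt n\,t/d$ is close to 1. Put $h_0=h(P_{\boldsymbol\beta})$, which equals $\beta_j/\sigma_j$ up to a factor tending to 1.

By Theorem 5.1, $p=\Phi(a_+)+\Phi(a_-)$ and $\hat p=\Phi(\hat a_+)+\Phi(\hat a_-)$, where
$$a_\pm=\mp\sqrt nR(\pm t)+o(1),\qquad \hat a_\pm=a_\pm\pm Z_n+o_p(1),\qquad Z_n=\mathbb G_n\zeta_0.$$
By (5.2), $a_++a_-\to-\infty$.

Suppose that $a\ge\tilde a$ and $a+\tilde a\to-\infty$. For each $\delta>0$, we then have $\Phi(\tilde a)\le\Phi(a+\delta)-\Phi(a)$ eventually. This is clear when $a$ is bounded, and follows from Mills' ratio when $a\to\pm\infty$. Thus $\Phi^{-1}(p)=\max(a_+,a_-)+o(1)$, and similarly for $\hat p$. We obtain
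$$D_n=|w_n+Z_n|-|w_n|+o_p(1),\qquad w_n=-\tfrac12\sqrt n\{R(t)+R(-t)\}.\tag{A.5}$$
Comparing $R(\pm t)$ with $R(h_0\pm t)$ and using (5.2), we find
$$w_n=\sqrt n\,h_0\{1+O(|h_0|+t)\}+\sqrt n\,t^2\{\tau_{\boldsymbol\beta}+O(t)\},$$
where $\tau_{\boldsymbol\beta}\to\tau$ as $\boldsymbol\beta\to\boldsymbol\beta^0$. Moreover, $Z_n$ has variance $1+O(|h_0|)$ and satisfies Lyapunov's condition.

In case (i), $w_n\to w$, and $\Pr(|w+Z|\le|w|)=\Phi(2|w|)-1/2$. In cases (ii) and (iii), $|w_n|\to\infty$, so $D_n=\mathrm{sgn}(w_n)Z_n+o_p(1)$. This proves Theorem 3.1.

For the corollary, let $j\notin\boldsymbol j_*$. Since $\sqrt n\,t^3\to0$, the same calculation gives
$$\Phi^{-1}(p_j)=-d+|\tau_j|+o(1),\qquad \Phi^{-1}(\hat p_j)=-d+|T_j+\tau_j|+o_p(1).$$
For $j\in\boldsymbol j_*$, $|h|$ is bounded away from zero near $P$. By (A.2), the probability of missing $j$ is at most $e^{-cn}$, and so is its bootstrap version with probability tending to one. The probability of a union of $k$ events lies between the largest of their probabilities and $k$ times that value. Since $\hat{\boldsymbol j}=\boldsymbol j_*$ with probability tending to one, the corollary follows from
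$$\log\Phi(-d+a)=-\tfrac12d^2+ad+O(\log d),$$
valid for bounded $a$. ∎

### A4 Proof of Theorem 3.3

By invariance of $|T_j|$, we may take $y=bx+\varepsilon$ with $\varepsilon\sim N(0,1)$. Put $V=(x,\boldsymbol z',\varepsilon)'$ and $Y=VV'$. We work in the affine hull of the support of $Y$, where $Y$ has a non-singular covariance. A quadratic form $q(V)$ is an affine function of $Y$, and $q[a]$ denotes its value at a matrix $a$.

The rate function $I(a)=\sup_q\{q[a]-\log Pe^q\}$ is convex with compact level sets. Call $q$ *interior* if it is an interior point of $\{q:Pe^q<\infty\}$. If $q$ is interior and $a$ is the mean of $Y$ under $e^qP/Pe^q$, then $I$ is smooth and strongly convex near $a$. The density $e^q/Pe^q$ then equals
$$f_a=\exp\{I(a)+\nabla I(a)\cdot(Y-a)\}.$$

For a positive definite moment matrix $a$, let $\gamma(a)$ be the least squares coefficient of $x$ on $\boldsymbol z$. Let $S_{xx},S_{xy},S_{yy}$ be the residual second moments of $(x,y)$ after regression on $\boldsymbol z$, and put $r=S_{xy}/(S_{xx}S_{yy})^{1/2}$. The variable is missed exactly when the sample mean $\bar Y$ lies in the closed set
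$$A_t=\{a\succeq0:\ a\text{ is singular or }|r(a)|\le t\},\qquad t=d/(n-k+d^2)^{1/2}.$$

**The minimizers of $I$ on $A_0$.** Put $x_\gamma=x-\gamma'\boldsymbol z$ and
$$q_\gamma=-bx_\gamma(\varepsilon+bx_\gamma)=-bx_\gamma(y-b\gamma'\boldsymbol z).$$
Integrating over $\varepsilon$ gives
$$Pe^{q_\gamma}=M(\gamma),\qquad \mathrm E[e^{q_\gamma+q_{\tilde\gamma}}\mid x,\boldsymbol z]=\exp\{-\tfrac12b^2(x_\gamma-x_{\tilde\gamma})^2\}.\tag{A.6}$$
For $q$ near $2q_\gamma$, the same Gaussian integral is at most $C\exp(\delta|\boldsymbol x|^2)$ with $\delta$ small. Hence $2q_\gamma$ is interior, and by convexity so is $q_\gamma$. Let $a_\gamma$ be the mean of $Y$ under the tilt $q_\gamma$.

The normal equations give $q_{\gamma(a)}[a]=-bS_{xy}(a)$. Therefore, for positive definite $a$,
$$I(a)=-bS_{xy}(a)-\log M(\gamma(a))+\mathcal B(a,\gamma(a)),\tag{A.7}$$
where
$$\mathcal B(a,\gamma)=I(a)-I(a_\gamma)-\nabla I(a_\gamma)\cdot(a-a_\gamma)$$
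is non-negative and vanishes only at $a=a_\gamma$.

Let $\gamma\in\Gamma$. Under the tilt $q_\gamma$, the covariates are reweighted by $\exp(-b^2x_\gamma^2/2)/M_*$, and $y-b\gamma'\boldsymbol z$ is $N(0,1)$ independently of them. The equation $\nabla M(\gamma)=0$ says that $\gamma(a_\gamma)=\gamma$. So at $a_\gamma$ we have
$$S_{xy}=0,\qquad S_{yy}=1,\qquad S_{xx}=v(\gamma),\qquad I=I_*:=-\log M_*>0.$$

If $a\succeq 0$ is singular, then $(\boldsymbol c'V)^2[a]=0$ for some $\boldsymbol c\ne\boldsymbol 0$. Taking $q=-N(\boldsymbol c'V)^2$ with $N\to\infty$ gives $I(a)\ge-\log\Pr(\boldsymbol c'V=0)$. By A, this probability vanishes unless $\boldsymbol c'V$ is a multiple of some $x_\gamma$, and then it is less than $M(\gamma)$. Thus $I(a)>I_*$.

Together with (A.7), this shows that $\min_{A_0}I=I_*$, attained exactly on $\mathcal K=\{a_\gamma:\gamma\in\Gamma\}$. On $\mathcal K$, (A.7) also gives $\nabla I=-b\sqrt{v(\gamma)}\,\nabla r$. This gradient is non-zero, because $I$ is convex and $I_*>\min I=0$.

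Choose a finite union $\mathcal V$ of small closed balls, centered in $\mathcal K$ and containing $\mathcal K$ in its interior. We can arrange that $r$ is smooth with $\nabla r\neq0$ near $\mathcal V$. Since each $2q_\gamma$ is interior, we can also arrange that
$$\sup_{a\in\mathcal V}f_a\,(1+|Y|)^3\in L^2(P).$$
On each ball, $a\mapsto f_a$ is then Lipschitz with a square integrable constant. Such classes are Donsker (van der Vaart, 1998, Example 19.7), so $\mathbb G_nf_a$ converges weakly in $C(\mathcal V)$. By (A.6), its limit on $\mathcal K$ is $W$.

Put $I_n=\min_{A_t}I\le I_*$, and define
$$\pi_n(a)=\sqrt n\{I(a)-I_n\},\qquad \Lambda_n=\frac1{\sqrt n}\log\frac{1-\hat p}{1-p}.$$
By compactness, points of $A_t$ with $I(a)\le I_*+o(1)$ approach $\mathcal K$. In particular, $I_n\to I_*$, and the minimizers eventually lie in $\mathcal V$.

**Lemma A.1.** *We have $\log(1-p)=-nI_n+o(\sqrt n)$. For any non-random $a_n\in A_t\cap\mathcal V$,*
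$$\mathbb G_nf_{a_n}-\pi_n(a_n)-o_p(1)\le\Lambda_n\le\max_{a\in A_t\cap\mathcal V}\{\mathbb G_nf_a-\pi_n(a)\}+o_p(1).\tag{A.8}$$

*Proof.* For small $t_0,\delta>0$, we have $I>I_*+2\delta$ on the closed set $A_{t_0}\setminus\mathrm{int}\,\mathcal V$. This set is covered by finitely many half-spaces
$$\{a:q[a]-\log Pe^q>I_*+2\delta\}.$$
Indeed, small positive and negative multiples of the coordinates cover the outside of a large cube, and compactness handles the rest. By Chernoff's bound and $P_ne^q\to Pe^q$, the true and bootstrap probabilities of this set are eventually at most $e^{-n(I_*+\delta)}$.

Cover $A_t\cap\mathcal V$ by polynomially many balls of radius $1/n$ centered in it. For each center $a$, Markov's inequality gives
$$\Pr{}^\#(|\bar Y^\#-a|\le1/n)\le Ce^{-nI(a)}(P_nf_a)^n\le C\exp\{-nI(a)+\sqrt n\,\mathbb G_nf_a\}.$$
The same bound without $\mathbb G_nf_a$ holds for $\bar Y$. Summing over the balls costs only $O(\log n)$ in the logarithm.

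For the lower bounds, fix $\delta>0$. Move a distance $\delta/\sqrt n$ from $a_n$ in the direction $-\nabla r(a_n)$ if $r(a_n)\ge0$, and in the opposite direction otherwise. Since $\sqrt n\,t\to\infty$, the ball of radius $\delta/(2\sqrt n)$ around the new point lies in $A_t$ for large $n$.

Under sampling from $f_{a_n}P$ or from $f_{a_n}P_n/P_nf_{a_n}$, the mean of $Y$ is $a_n+O_p(n^{-1/2})$. With probability tending to one, its covariance is uniformly non-singular and its third moments are bounded. By the central limit theorem, the probability that the sample mean falls in the ball is bounded away from zero in probability. Undoing the tilts gives
$$\log(1-p)\ge-nI(a_n)-C\delta\sqrt n-O(1),$$
$$\log(1-\hat p)\ge-nI(a_n)+\sqrt n\,\mathbb G_nf_{a_n}-C\delta\sqrt n-O_p(1).$$
We take $a_n$ to be a minimizer in the first inequality. As $\delta$ is arbitrary, the lemma follows. ∎

**Parts (i) and (ii).** Note that $\hat p\ge p$ is equivalent to $\Lambda_n\le0$. Let $a_n$ minimize $I$ on $A_t$. Every subsequence has a further subsequence along which $a_n\to a_\gamma$ for some $\gamma\in\Gamma$. The maximum in (A.8) is attained where $\pi_n=O_p(1)$, and such points approach $\mathcal K$. Along this subsequence, therefore,
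$$\mathbb G_nf_{a_\gamma}-o_p(1)\le\Lambda_n\le\max_{a\in\mathcal K}\mathbb G_nf_a+o_p(1).\tag{A.9}$$
Since $W(\gamma)$ has variance $M_*^{-2}-1>0$, part (i) follows. The normal quantile formula used in A1 gives $D_n=-\Lambda_n/\sqrt{2I_*}+o_p(1)$, which proves (ii).

**Part (iii).** Now $\Gamma$ is finite, and we may take $\mathcal V$ to consist of disjoint balls $\mathcal V_\gamma$ around the points $a_\gamma$. On $\mathcal V_\gamma$, the quantity
$$\log\{M_*/M(\gamma(a))\}+\mathcal B(a,\gamma(a))$$
is comparable to $|\gamma(a)-\gamma|^2+|a-a_{\gamma(a)}|^2$, and hence to $|a-a_\gamma|^2$. For $a\in A_t\cap\mathcal V_\gamma$, (A.7) therefore gives
$$I(a)\ge I_*-bt\{\sqrt{v(\gamma)}+C|a-a_\gamma|\}+c|a-a_\gamma|^2.$$
There is also a point $a=a_\gamma+O(t)$ with $r(a)=t$. Minimizing the lower bound, and evaluating (A.7) at this point, we obtain
$$\min_{A_t\cap\mathcal V_\gamma}I=I_*-bt\sqrt{v(\gamma)}+O(t^2).\tag{A.10}$$

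Suppose that $\gamma$ is the only maximizer of $v$. Since $\sqrt n\,t\to\infty$, (A.10) shows that $\pi_n\to\infty$ uniformly on the parts of $A_t$ in the other balls. Then (A.8) gives $\Lambda_n\xrightarrow{d}W(\gamma)$, and $\hat p$ is median unbiased.

Otherwise, take a subsequence attaining $\limsup\Pr(\hat p\ge p)$ along which the global minimizer tends to some $a_\gamma$. Choose a maximizer $\tilde\gamma\ne\gamma$ of $v$. Because $d=n^{1/4}$, we have $\sqrt n\,t^2=O(1)$, so (A.10) gives $\pi_n\le C$ at the minimizer in $\mathcal V_{\tilde\gamma}$. Applying (A.8) at both points,
$$\limsup\Pr(\hat p\ge p)\le\Pr\{W(\gamma)\le0,\ W(\tilde\gamma)\le C\}.$$
This is less than $1/2$, since by (3.2) the two variables have correlation less than one. ∎

### A5 Proofs of Theorem 4.1 and Corollary 4.2

In Theorem 4.1, the case $b=0$ is Theorem 3.1(i) with $w=0$. For $b>0$, we have $M(\gamma)=\mathrm E\,g(\gamma'\boldsymbol z)$, where
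$$g(s)=e^{-b^2(1+s^2)/2}\cosh(b^2s),\qquad (\log g)'(s)=b^2\{\tanh(b^2s)-s\}.$$
If $b\le1$, then $g$ has its only maximum at 0. Hence $\Gamma=\{0\}$, and Theorem 3.3(ii) applies.

If $b>1$, the maxima of $g$ are at $\pm m$. By A, $\Gamma=\{\pm\gamma_*\}$, where $\gamma_*'\boldsymbol z\equiv m$. The map $(x,\boldsymbol z,\varepsilon)\mapsto(-x,\boldsymbol z,-\varepsilon)$ preserves $I$ and $A_t$, and interchanges $a_{\gamma_*}$ and $a_{-\gamma_*}$. Each of these two points is therefore a limit of exact minimizers of $I$ on $A_t$. By (A.8) and (A.9),
$$\Lambda_n\xrightarrow{d}\max\{W(\gamma_*),W(-\gamma_*)\}.$$
By (3.2), the two variables have correlation $\rho$, with $M_*=g(m)$. The bivariate normal orthant formula completes the proof.

In Corollary 4.2(i), the function $s\mapsto\mathrm E\exp\{-b^2(x-s)^2/2\}$ is log-concave, is analytic, and vanishes at infinity. It thus has a unique maximizer, so $\Gamma$ is a single point.

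In Corollary 4.2(ii), symmetry again gives $M(\gamma)=\mathrm E\,g(\gamma'\boldsymbol z)$, so $\Gamma=\{0\}$ for $b\le1$. For $b>1$, we have $g''(0)>0$, and hence $0\notin\Gamma$. Along a subsequence attaining the upper limit, let the minimizers tend to $a_\gamma$. Their images under $\boldsymbol z\mapsto-\boldsymbol z$ are minimizers tending to $a_{-\gamma}$. By (A.8),
$$\limsup\Pr(\hat p\ge p)\le\Pr\{W(\gamma)\le0,\ W(-\gamma)\le0\}<\tfrac12 .\qquad ∎$$
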